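\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Short Proofs for the Largest Entry in the Inverse\\ of the Vandermonde Matrix $[b^{ij}]$, $b>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a real number $b>1$, and let $M_b(n)$ be the largest absolute value of an entry of the inverse of $[b^{ij}]_{0\le i,j<n}$. Sanna, Shallit, and Zhang proved that $M_b(n)$ converges as $n\to\infty$. We prove this in a few lines, by observing that the sequence is increasing and bounded. We also give short proofs of their results on the position of the largest entry and the value of the limit, and of their conjecture that the maximum is attained on the diagonal.
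\end{abstract}

\section{Introduction}

Let $b>1$ be a real number and let $n\ge1$ be an integer. The \emph{Vandermonde matrix} with nodes $1,b,\ldots,b^{n-1}$ is
\[
V_n := [b^{ij}]_{0\le i,j<n}.
\]
It is symmetric, and it is invertible because its nodes are distinct. We write
\[
V_n^{-1}=[c_{i,j,n}]_{0\le i,j<n},\qquad
M_b(n):=\max_{0\le i,j<n}|c_{i,j,n}|,\qquad
n_0:=\left\lceil \log_b\left(1+\tfrac1b\right)\right\rceil .
\]

Gautschi~\cite{Gautschi} gave a general bound for the inverse of a Vandermonde matrix. Kane, Sanna, and Shallit~\cite[Proposition~10]{KSS} used the same estimate to get $M_2(n)<34$, in their work on Waring's problem for binary powers. Sanna, Shallit, and Zhang~\cite{SSZ} then showed that $M_b(n)$ has a limit for every $b>1$.

We prove the following three theorems. Each contains the theorem with the same number in~\cite{SSZ}. (Numbered references to \cite{KSS} and \cite{SSZ} are to the arXiv versions.)

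\begin{theorem}\label{thm:corner}
Let $b>1$ and $0\le i,j<n$. Then
\[
|c_{i,j,n}|\le |c_{\min(i,n_0),\,\min(j,n_0),\,n}|.
\]
In particular, $|c_{i,j,n}|\le|c_{n_0,n_0,n}|$ whenever $n_0\le i,j<n$, and the maximum $M_b(n)$ is attained at some position with $i,j\le n_0$.
\end{theorem}

\begin{theorem}\label{thm:diagonal}
Let $b>1$ and $n\ge1$. Then $M_b(n)=c_{i,i,n}$ for some $i\le\min(n_0,n-1)$. In particular, if $b\ge\tau:=(1+\sqrt5)/2$ and $n\ge2$, then $M_b(n)$ equals $c_{0,0,n}$ or $c_{1,1,n}$.
\end{theorem}

\begin{theorem}\label{thm:limit}
For every $b>1$, the sequence $(M_b(n))_{n\ge1}$ is strictly increasing and bounded. Hence it has a finite limit.
\end{theorem}

The proof of convergence in~\cite{SSZ}, which is the only earlier one we know, writes each entry as a quotient. It compares the numerators in neighboring columns by a bijection, and the denominators by calculating their ratio. This confines the maximum to finitely many positions, and a second bijection is then used to compute the limit at each of them.

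Our proof of Theorem~\ref{thm:limit} needs none of these steps. Adding a node increases the absolute value of every entry, so a crude upper bound is enough. This proof is independent of Theorems~\ref{thm:corner} and~\ref{thm:diagonal}, and can be read right after Lemma~\ref{lem:column}. For Theorem~\ref{thm:corner} we compare entries in the same column, so that the denominators play no role. Theorem~\ref{thm:diagonal} then follows from the positivity of $V_n$. It settles \cite[Conjecture~11]{SSZ}, which asks for a maximum on the diagonal when $n$ is sufficiently large. The formulas for the limit are in Corollary~\ref{cor:value}.

\section{Preliminaries}

Our only lemma is Lagrange's interpolation formula (see, e.g., \cite[\S1.2.3, Exercise~40]{Knuth}) with the signs removed. Lagrange's formula is also the starting point in \cite{KSS} and~\cite{SSZ}.

\begin{lemma}\label{lem:column}
For $0\le j<n$ we have
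\begin{equation}\label{eq:column}
F_{j,n}(X):=\sum_{0\le i<n}|c_{i,j,n}|\,X^i
=\prod_{\substack{0\le h<n\\ h\ne j}}\frac{1+b^{-h}X}{|1-b^{j-h}|}.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $L(X):=\sum_{0\le i<n}c_{i,j,n}X^i$ has degree less than $n$. Since $V_nV_n^{-1}=I$, it equals $1$ at $b^j$ and vanishes at the other $n-1$ nodes. Therefore
\[
L(X)=\prod_{\substack{0\le h<n\\ h\ne j}}\frac{1-b^{-h}X}{1-b^{j-h}}.
\]
All coefficients of $L(-X)$ thus have the same sign, and \eqref{eq:column} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:corner}}

For polynomials $f$ and $g$ with nonnegative coefficients, write $f\preceq g$ if $g-f$ also has nonnegative coefficients. Such inequalities can be multiplied together.

\begin{proof}
By \eqref{eq:column} we have $F_{j,n}(X)=C\prod_{1\le r<n}(1+x_rX)$, where $C>0$ and $x_1>\cdots>x_{n-1}$ are integer powers of $b$ not exceeding $1$. Put $x_0:=b$. Then $bx_r\le x_{r-1}$ for $1\le r<n$, so
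\[
F_{j,n}(bX)\preceq C\prod_{1\le r<n}(1+x_{r-1}X)\preceq(1+bX)\,F_{j,n}(X).
\]
Comparing the coefficients of $X^{i+1}$ gives
\[
(b^{i+1}-1)\,|c_{i+1,j,n}|\le b\,|c_{i,j,n}|\qquad(0\le i<n-1).
\]
If $i\ge n_0$, then $b^{i+1}-1\ge b$, and so $|c_{i+1,j,n}|\le|c_{i,j,n}|$. Thus, in any column, replacing the row index $i$ by $\min(i,n_0)$ does not decrease $|c_{i,j,n}|$. Since $V_n^{-1}$ is symmetric, the same holds for the column index.
\end{proof}

\section{Proof of Theorem~\ref{thm:diagonal}}

The positivity of $V_n$ is classical, and we include the standard power series argument for it. It can also be read off from the $LDL^T$ factorization in~\cite[Theorem~1]{Kuznetsov}.

\begin{proof}
Expanding $b^{ij}=e^{ij\log b}$, with the convention $0^0=1$, we get
\[
u^TV_nu=\sum_{k\ge0}\frac{(\log b)^k}{k!}\Bigl(\sum_{0\le i<n}i^ku_i\Bigr)^2\ge0
\qquad(u\in\mathbb{R}^n).
\]
So $V_n$ is positive semidefinite, and hence so is its inverse. Evaluating the quadratic form of $V_n^{-1}$ at the sum and at the difference of two standard basis vectors gives
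\[
2|c_{i,j,n}|\le c_{i,i,n}+c_{j,j,n}.
\]
Therefore $M_b(n)=\max_i c_{i,i,n}$ and all $c_{i,i,n}$ are nonnegative. By Theorem~\ref{thm:corner}, only the indices $i\le n_0$ are needed. Finally, if $b\ge\tau$, then $1<1+1/b\le b$, so that $n_0=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

Put $P:=\prod_{t\ge1}(1-b^{-t})^{-1}$, which is finite because $\sum_{t\ge1}b^{-t}$ converges.

\begin{proof}
For $0\le j<n$, formula \eqref{eq:column} gives
\[
F_{j,n+1}(X)=F_{j,n}(X)\cdot\frac{1+b^{-n}X}{1-b^{j-n}}.
\]
Both factors have positive coefficients, and the second has constant term greater than $1$. Hence $|c_{i,j,n+1}|>|c_{i,j,n}|$ for $0\le i,j<n$, and so $M_b(n+1)>M_b(n)$.

As in \cite{Gautschi,KSS}, we bound each coefficient by the sum of all of them. We have $|1-b^{j-h}|\ge1-b^{-t}$ with $t=|j-h|$, and each $t\ge1$ arises from at most two values of $h$. Hence
\[
|c_{i,j,n}|\le F_{j,n}(1)\le P^2\prod_{h\ge0}(1+b^{-h})\le 2P^3 .\qedhere
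\]
\end{proof}

We can now evaluate the limit. Parts (a) and (c) below are \cite[Eq.~(8) and Corollary~9]{SSZ}, the former restated as a generating function. Part (b) reduces the maximum over all $i,j\le n_0$ obtained there to two candidates.

\begin{corollary}\label{cor:value}
Let $b>1$.
\begin{enumerate}[(a)]
\item The limits $\ell_{i,j}:=\lim_{n\to\infty}|c_{i,j,n}|$ exist for all $i,j\ge0$, and
\begin{equation}\label{eq:limits}
\sum_{i\ge0}\ell_{i,j}X^i
=P\prod_{1\le s\le j}\frac{1}{b^s-1}\ \prod_{\substack{h\ge0\\ h\ne j}}(1+b^{-h}X).
\end{equation}

\item We have $\lim_{n\to\infty}M_b(n)=\max(\ell_{n_0-1,n_0-1},\,\ell_{n_0,n_0})$.

\item Let $\alpha\approx2.3247$ be the only real root of $X^3-3X^2+2X-1$. Then
\[
\lim_{n\to\infty}M_b(n)=
\begin{cases}
\dfrac{b^2-b+1}{b(b-1)^2}\,P, & \text{if }\tau\le b\le\alpha;\\[2ex]
P, & \text{if } b\ge\alpha.
\end{cases}
\]
\end{enumerate}
\end{corollary}

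\begin{proof}
(a) We have just seen that $|c_{i,j,n}|$ is increasing in $n$ and bounded. Let $n\to\infty$ in \eqref{eq:column}, one coefficient at a time. The denominators with $h<j$ have product $\prod_{1\le s\le j}(b^s-1)$, while the product of those with $h>j$ tends to $1/P$.

(b) By Theorem~\ref{thm:diagonal}, the limit is $\max_{0\le j\le n_0}\ell_{j,j}$. Suppose that $1\le j<n_0$, so that $b^j-1<1/b<1$. When we pass from column $j-1$ to column $j$, the right-hand side of \eqref{eq:limits} is divided by $b^j-1$, and its factor $1+b^{-j}X$ is replaced by $1+b^{1-j}X$. Neither change decreases any coefficient. (For the second change, this is the observation in \cite[Lemma~4(b)]{SSZ}.) Therefore
\[
\ell_{j-1,j-1}\le\ell_{j-1,j}=\ell_{j,j-1}\le\ell_{j,j},
\]
and the indices below $n_0-1$ can be dropped from the maximum.

(c) Here $n_0=1$, and \eqref{eq:limits} gives
\[
\ell_{0,0}=P,\qquad
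\ell_{1,1}=\frac{P}{b-1}\left(\frac{b}{b-1}-\frac1b\right)=\frac{b^2-b+1}{b(b-1)^2}\,P.
\]
The difference $\ell_{0,0}-\ell_{1,1}$ has the sign of $b^3-3b^2+2b-1$, which is the sign of $b-\alpha$.
\end{proof}

\section{Final remarks}

Since $M_b(n)$ is strictly increasing, its limit is also the best upper bound valid for all $n$. For example, Corollary~\ref{cor:value}(c) gives
\[
M_2(n)<\frac32\prod_{t\ge1}(1-2^{-t})^{-1}=5.19411992918\ldots\qquad(n\ge1),
\]
and the constant cannot be lowered. This is the bound suggested in \cite[Remark~11]{KSS}. The constant was identified as the limit in~\cite{SSZ}.

\end{document}
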